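# FISHER ZEROS AND THE COST OF ESTIMATING MARGINAL LIKELIHOODS FROM SAMPLED LIKELIHOOD VALUES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The harmonic mean estimator needs only the likelihood values at posterior draws, but in a large model it typically needs exponentially many of them. We determine how many the best estimator with the same input needs. The answer is governed by the complex zeros of $Z(\beta)=\int L^\beta\,d\pi_0$, where $L$ is the likelihood and $\pi_0$ the prior. We assume that $Z$ is analytic and bounded by $e^D$ on a fixed, known Jordan domain $\Omega\supset[0,1]$, symmetric about the real axis. In our examples $D$ is proportional to the number of parameters.

If $Z$ has no zeros in $\Omega$, the minimax number of independent posterior draws for estimating the marginal likelihood within a fixed factor is $\exp\{(1+o(1))(\log D)^2/G\}$. Here $G$ is the Green's function of $\Omega$ between $0$ and $1$. An explicit truncation of the logarithm of the harmonic mean attains this bound. The formula extends to any fixed finite set of temperatures, as used in bridge and path sampling. If up to $m\le D-1$ zeros are allowed, the logarithm of the minimax number of posterior draws, for accuracy within a factor $e$, has order $(m+1)\log^2\{eD/(m+1)\}$. This order is attained without knowledge of $m$.

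*Key words and phrases:* Bayes factors, cumulants, Fisher zeros, Green's function, harmonic mean, minimax lower bound, path sampling.

## 1. Introduction

A program that samples a posterior distribution usually records the likelihood $L(\theta_i)$ at each draw. Newton and Raftery (1994) observed that this single column of output gives a consistent estimate of the marginal likelihood $f=\int L\,d\pi_0$, the *harmonic mean estimator* (HME)

$$\hat f_{\rm HM}=\Big(\frac1n\sum_{i=1}^n L(\theta_i)^{-1}\Big)^{-1}.\tag{1.1}$$

Wolpert and Schmidler (2012) showed that in typical examples its error has a stable limit law of index $\alpha$ close to one, and decays like $n^{-\epsilon}$ with $\epsilon=1-1/\alpha$. They tried to do better with the same numbers by fitting the limit law. Raftery et al. (2007) had fitted a gamma law to the log-likelihoods for the same purpose. Both attempts raise a basic question. Does the HME fail because (1.1) is a poor formula, or because the recorded values do not contain the answer?

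The question is most pressing in large models. Importance sampling needs a sample size exponential in a Kullback–Leibler divergence (Chatterjee and Diaconis (2018)), and this divergence typically grows linearly with the dimension. Block and Shetty (2026) give upper and lower bounds for partition function estimation when only divergence or coverage conditions are imposed. Polynomial sample sizes suffice if the sampler can be rerun at a growing number of temperatures (Kolmogorov (2018); Guo et al. (2026)), but this gives up the convenience of (1.1). For likelihood values from a single temperature, or a fixed number of temperatures, we know of no earlier subexponential guarantee over a nonparametric class of large models in which the HME needs exponentially many draws.

We answer the question in terms of the zeros of $Z(\beta)=\int L^\beta\,d\pi_0$ in a fixed complex neighbourhood $\Omega$ of $[0,1]$, on which $|Z|\le e^D$.

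- When there are no zeros, the minimax number of independent posterior draws is $\exp\{(1+o(1))(\log D)^2/G\}$, with $G$ a conformal invariant of $\Omega$ (Theorem 1). The exponential cost of the HME is then avoidable, but polynomial cost is impossible. The same theorem gives the exact constant for every fixed set of temperatures. It therefore covers the prior and posterior samples of bridge sampling (Meng and Wong (1996)) and the fixed ladders of path sampling (Gelman and Meng (1998)).
- When $m$ zeros are allowed, the cost rises from quasi-polynomial to exponential as $m$ goes from $0$ to $D$. We find the order of its logarithm throughout this range (Theorem 2).
- For a class of normal linear models with $p$ coefficients and $O(p)$ observations, the first formula is exact with $D=p$ and $G=2\operatorname{artanh}\sqrt\epsilon$. Here $\epsilon$ is the worst Wolpert–Schmidler exponent in the class (Theorem 3).

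Several ingredients are borrowed. The link between zeros and phase transitions is due to Yang and Lee (1952) and Fisher (1965). Truncating a series for $\log Z$ in a zero-free region is Barvinok's (2016) method; see also Patel and Regts (2017). There the coefficients are computed exactly from a full description of the model, whereas ours must be estimated from a sample. Cumulant formulas for free energies go back to Zwanzig (1954), and were used at several temperatures by Hummer and Szabo (1996) and Friel, Hurn and Wyse (2014). Demanet and Townsend (2019) and Costin, Dunne and Meynig (2022) study analytic continuation from noisy values or coefficients. Our lower bounds use moment matching, as in Cai and Low (2011). Their main difficulty is that an extremal analytic function need not be the transform of any probability distribution.

Section 2 defines the problem and states the two main theorems. Section 3 gives examples. Section 4 constructs the estimators, Section 5 proves the lower bounds, and Section 6 discusses the scope of the results.

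## 2. Fisher Zeros

A *model* is a prior $\pi_0$ together with a likelihood $L>0$. Write $\ell=\log L$ and

$$Z(\beta)=\int e^{\beta\ell}\,d\pi_0,\qquad \Lambda=\log Z,\qquad d\pi_\beta=\frac{e^{\beta\ell}\,d\pi_0}{Z(\beta)}.$$

Thus $Z(0)=1$, $Z(1)=f$, and $\pi_1$ is the posterior. The complex zeros of $Z$ are called *Fisher zeros*.

Fix a Jordan domain $\Omega\supset[0,1]$ that is symmetric about the real axis. For $D\ge1$ and $m\in\{0,1,\ldots,\infty\}$, let $\mathcal M(D,m)$ be the class of models such that:

- $Z$ is finite on $\Omega\cap\mathbb R$ and extends analytically to $\Omega$;
- $|Z|\le e^D$ on $\Omega$;
- $Z$ has at most $m$ zeros in $\Omega$, counted with multiplicity.

Fix also a set $\mathcal T=\{\beta_1,\ldots,\beta_J\}\subset[0,1]$ of distinct (inverse) temperatures. An estimator sees the values of $\ell$ at $n$ independent draws from each $\pi_{\beta_j}$, and nothing else. The HME uses $\mathcal T=\{1\}$. Let $n^*(D,m,\delta)$ be the least $n$ for which some estimator is within $\delta$ of $\log f$, with probability at least $3/4$, for every model in $\mathcal M(D,m)$.

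Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(1)=0$ and $\varphi'(1)>0$. By symmetry it maps $\Omega\cap\mathbb R$ increasingly onto $(-1,1)$. Put $z_j=\varphi(\beta_j)$ and

$$B(z)=\prod_{j=1}^J\frac{z-z_j}{1-z_jz},\qquad G=-\log\max_{0\le\beta\le1}|B(\varphi(\beta))|.\tag{2.1}$$

In terms of the Green's function $g$ of $\Omega$, we have $G=\min_{0\le\beta\le1}\sum_j g(\beta,\beta_j)$. For $\mathcal T=\{1\}$ this is $g(0,1)$.

Positive constants $c,C$ may change from line to line. They may depend on $\Omega$, $\mathcal T$ and other quantities declared fixed, but never on $D,m,n,k,\delta$ or the model.

**Theorem 1.** *Fix $\Omega$ and $\mathcal T$.*

*(a) Fix $\eta\in(0,G)$. For $k\ge1$ and $n\ge C$, the estimator $\hat\Lambda_k$ of (4.1), which uses the first $k$ sample cumulants at each temperature, satisfies*

$$|\hat\Lambda_k-\log f|\le CD\,e^{-(G-\eta)k}+\frac{(CD)^{k/2}}{\sqrt n}\tag{2.2}$$

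*with probability at least $3/4$, for every model in $\mathcal M(D,0)$.*

*(b) Let $D\to\infty$, and let $\delta=\delta(D)$ satisfy $\log(D/\delta)\to\infty$ and $\log(D/\delta)=D^{o(1)}$. Then*

$$\log n^*(D,0,\delta)=(1+o(1))\,\frac{\log D\,\log(D/\delta)}{G}.\tag{2.3}$$

Every fixed $\delta$ is allowed in (b). Part (a) also shows that an error of any fixed fraction of $D$ is attainable with polynomially many draws.

**Theorem 2.** *Fix $\Omega$ and let $\mathcal T=\{1\}$. Put $K=\min(m+1,D)$ and $h=\log(eD/K)$. There is an estimator, depending on $\Omega$ and $D$ but not on $m$, whose error for $\log f$ is at most*

$$e^{CKh}\,n^{-c/h}\tag{2.4}$$

*with probability at least $3/4$, for every $m$ and every model in $\mathcal M(D,m)$. For $D\ge C$ and all $m$,*

$$cKh^2\le\log n^*(D,m,1)\le CKh^2.\tag{2.5}$$

### 2.1. The harmonic mean in large models

For comparison we record a version of the truncation argument of Chatterjee and Diaconis (2018). Recall that $\Lambda''(\beta)$ is the variance of $\ell$ under $\pi_\beta$.

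**Proposition 1.** *Suppose that $Z$ is finite near $[0,1]$ and $\Lambda''\ge v$ on $[0,1]$. Then $\hat f_{\rm HM}\ge e^{v/16}f$ with probability at least $1-ne^{-v/8}-e^{-v/16}$.*

**Proof.** Let $E=\{\ell>\Lambda'(1/2)\}$. Chernoff's bound gives $\pi_1(E^c)\le e^{-v/8}$ and $\pi_0(E)\le e^{-v/8}$. With probability at least $1-ne^{-v/8}$ all draws lie in $E$, and then $1/\hat f_{\rm HM}$ is the sample mean of $1_E/L$. That sample mean has expectation $\pi_0(E)/f$. Now apply Markov's inequality. ∎

So whenever these variances are of order $D$, the HME needs $e^{cD}$ draws, whether or not $Z$ has zeros.

## 3. Illustrative Examples

### 3.1. Example 1: linear models

With known error variance and a normal prior, a linear model can be standardized to

$$y\mid\theta\sim\mathsf{No}(X\theta,I_r),\qquad \theta\sim\mathsf{No}(0,I_p).$$

Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $X'X$. Wolpert and Schmidler (2012, Sec. 3.4) found that $1/L$ has posterior tail index $1+1/\max_i\lambda_i$.

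Fix $\alpha>1$ and $A\ge1$. Let $\mathcal N_p$ be the class of these models with $\max_i\lambda_i\le1/(\alpha-1)$, $r\le Ap$ and $\|y\|^2\le Ap$. The estimator sees only likelihood values at independent posterior draws, and not $X$ or $y$.

**Theorem 3.** *Put $\epsilon=1-1/\alpha$. Let $p\to\infty$, with $\log(p/\delta)\to\infty$ and $\log(p/\delta)=p^{o(1)}$. The least number $n^*$ of draws that permits estimation of $\log f$ within $\delta$, with probability at least $3/4$ throughout $\mathcal N_p$, satisfies*

$$\log n^*=(1+o(1))\,\frac{\log p\,\log(p/\delta)}{2\operatorname{artanh}\sqrt\epsilon}.$$

**Proof of the upper bound.** Let $y_i$ be the coordinates of $y$ along the left singular vectors of $X$. Then

$$Z(\beta)=e^{b\beta}\prod_{\lambda_i>0}(1+\beta\lambda_i)^{-1/2}\exp\Big\{-\frac{\beta y_i^2}{2(1+\beta\lambda_i)}\Big\},\qquad |b|\le Cp.$$

Hence $\Lambda$ is analytic on $\mathbb C\setminus(-\infty,1-\alpha]$, and is $O(p)$ on each compact subset, uniformly over $\mathcal N_p$. The function

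$$\frac{\sqrt{\beta+\alpha-1}-\sqrt\alpha}{\sqrt{\beta+\alpha-1}+\sqrt\alpha}$$

maps this slit plane onto the unit disc. It sends $1$ to $0$, and $0$ to $-e^{-G}$ with $G=2\operatorname{artanh}\sqrt\epsilon$. Take $\Omega$ to be the preimage of the disc of radius $r_0\in(e^{-G},1)$. Its constant (2.1) is $G+\log r_0$. Apply Theorem 1 with $D=Cp$, and then let $r_0\uparrow1$. ∎

The lower bound is proved in Section 5.3.

### 3.2. Example 2: hidden Markov models

Under the prior let $\theta_1,\ldots,\theta_p$ be a Markov chain on any state space. Suppose its transition densities, relative to a probability measure, lie in $[a,1/a]$ for a fixed $a\in(0,1]$. Let $\ell=\sum_i\ell_i(\theta_i)$, where $|\ell_i|\le A$ for a fixed $A$. We claim that $Z(x+iy)\ne0$ whenever $|y|\le a^2/(4A)$.

Under $\pi_x$ the sequence is again Markov. Its kernel $P_j$ into $\theta_j$ is the prior kernel, reweighted by a positive function of $\theta_j$ and renormalized. Hence $P_j\ge a^2\nu_j$ for some probability measure $\nu_j$. This also holds for the initial law $P_1$.

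Suppose $\sup|v-1|\le\frac12-\frac{a^2}4$. Put $\tilde v=e^{iy\ell_j}v$, so that $\sup|\tilde v-1|\le\frac12$, and put $b=1-a^2+a^2\nu_j(\tilde v)$. Then $|b|\ge1-a^2/2$ and $|P_j\tilde v-b|\le(1-a^2)/2$. Therefore

$$\sup\Big|\frac{P_j\tilde v}{b}-1\Big|\le\frac{1-a^2}{2-a^2}\le\frac12-\frac{a^2}4 .$$

Starting with $v=1$ and working from $j=p$ down to $j=1$ shows that $Z(x+iy)/Z(x)\ne0$. These models therefore lie in $\mathcal M(Cp,0)$, for any fixed $\Omega$ inside the strip.

### 3.3. Example 3: matchings and Ising fields

In a simple record linkage problem, $\theta$ is a uniform permutation of $p$ items and $L(\theta)=\prod_i a_{i,\theta(i)}$. Then $Z(\beta)=\operatorname{per}(a_{ij}^\beta)/p!$. Barvinok (2017, Thm. 1.2) proved that for each $0\le\eta<1$ there is $\tau>0$ with the following property: a square matrix of any size has nonzero permanent if its entries satisfy $|1-\Re z_{ij}|\le\eta$ and $|\Im z_{ij}|\le\tau$. If all $a_{ij}$ lie in $[a,1]$ for a fixed $a>0$, the model is consequently in $\mathcal M(Cp,0)$ for a domain depending only on $a$.

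Next take the uniform prior on spin configurations of a graph with $p$ vertices and maximum degree $\Delta\ge3$. Let $L=b^{N(\theta)}$, where $N(\theta)$ counts the edges whose spins disagree. Liu, Sinclair and Srivastava (2019, Thm. 1.2) proved that each $b$ with $(\Delta-2)/\Delta<b<\Delta/(\Delta-2)$ has a complex neighbourhood on which $\sum_\theta b^{N(\theta)}\ne0$ for all such graphs. For fixed $\Delta$ and such a $b$, compactness of $\{b^\beta:0\le\beta\le1\}$ places these models in $\mathcal M(Cp,0)$, for a domain independent of the graph.

### 3.4. Example 4: arbitrary bounded log-likelihoods

Suppose $\Omega\subset\{|\beta|<R\}$. Every model with $|\ell|\le D/R$ has an entire $Z$, and lies in $\mathcal M(D,m)$ for some finite $m$. Thus (2.4) applies to it with no further structural assumption. Many zeros can occur. If $\ell$ takes just two values, at distance $s$ from each other, the zeros lie on a vertical line at spacing $2\pi/s$. This is the usual picture of a first-order phase transition.

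## 4. Exploiting Analyticity

### 4.1. Truncating the harmonic mean

For a function $F$ analytic near $z_1,\ldots,z_J$, let $I_kF$ be the unique function of the form

$$\frac{\text{polynomial of degree less than }Jk}{\prod_j(1-z_jz)^k}$$

that agrees with $F$ through order $k-1$ at every $z_j$. Let $\ell_{1j},\ldots,\ell_{nj}$ be the values observed at temperature $\beta_j$. Near $z_j$ define

$$\hat F(z)=\frac{d}{dz}\log\Big[\frac1n\sum_{i=1}^n\exp\{(\varphi^{-1}(z)-\beta_j)\,\ell_{ij}\}\Big].$$

Our estimator of $\log f$ is

$$\hat\Lambda_k=\int_{\varphi(0)}^0 I_k\hat F(z)\,dz.\tag{4.1}$$

For $\mathcal T=\{1\}$ it has a simple description. The logarithm of the HME is the value at $z=\varphi(0)$ of

$$-\log\Big[\frac1n\sum_i L(\theta_i)^{\varphi^{-1}(z)-1}\Big].$$

The estimator (4.1) is the value, at the same point, of this function's Maclaurin polynomial of degree $k$.

**Proof of Theorem 1(a).** As $Z$ has no zeros, $\Lambda$ is analytic on $\Omega$, with $\Re\Lambda\le D$ and $\Lambda(0)=0$. By the Borel–Carathéodory and Cauchy inequalities, $\Lambda$, $\Lambda'$ and $\Lambda''$ are $O(D)$ on each compact subset. Put $F=(\Lambda\circ\varphi^{-1})'$, so that $\log f=\int_{\varphi(0)}^0F(z)\,dz$.

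Hermite's formula (Walsh (1969)) gives

$$I_kF(z)=\frac1{2\pi i}\oint\Big\{1-\frac{B(z)^k}{B(w)^k}\Big\}\frac{F(w)}{w-z}\,dw.\tag{4.2}$$

It holds for any function, and any system of contours in the unit disc surrounding each $z_j$ once, such that the function is analytic on and inside the contours.

*Bias.* Fix $r_0\in(|\varphi(0)|,1)$ so close to $1$ that $|B|\ge e^{-\eta}$ on $|w|=r_0$. Use this circle in (4.2). Cauchy's formula and (2.1) give

$$|F(z)-I_kF(z)|\le CD\,e^{-(G-\eta)k},\qquad \varphi(0)\le z\le0.\tag{4.3}$$

*Sampling error.* At temperature $\beta_j$, let $M(t)$ be the moment generating function (mgf) of $\ell-\Lambda'(\beta_j)$, and let $\hat M$ be its empirical version. For complex $|t|\le c$ we have $|\log M(t)|\le CD|t|^2$. Choose $\rho=cD^{-1/2}$ so that $|\log M|\le1/2$ for $|t|\le4\rho$. On $|t|=2\rho$,

$$\mathrm E|\hat M(t)-M(t)|^2\le M(2\Re t)/n\le2/n.\tag{4.4}$$

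Cauchy's formula now gives $\mathrm E\sup_{|t|\le\rho}|\hat M-M|\le3/\sqrt n$. With probability at least $3/4$, all $J$ of these suprema are at most $12J/\sqrt n$. Since $|M|\ge1/2$ and $n\ge C$, on this event $\log(\hat M/M)$ is analytic and bounded by $C/\sqrt n$ for $|t|\le\rho$.

Near $z_j$, the function $\hat F-F$ is the derivative of $\log(\hat M/M)(\varphi^{-1}(z)-\beta_j)$. For a small enough constant $c'$, on the disjoint circles $|w-z_j|=c'\rho$ we therefore have

$$|\hat F-F|\le\frac{C}{\rho\sqrt n},\qquad |B|\ge c\rho.$$

Apply (4.2) to $\hat F-F$ with these circles. For $|z|=r_0$ this gives

$$|I_k\hat F(z)-I_kF(z)|\le\frac{(C/\rho)^k}{\sqrt n}\le\frac{(CD)^{k/2}}{\sqrt n}.$$

By the maximum principle the same bound holds for $|z|\le r_0$. Add (4.3) and integrate. ∎

The upper bound in Theorem 1(b) follows on taking

$$k=\Big\lceil\frac{\log(2CD/\delta)}{G-\eta}\Big\rceil,\qquad n=\lceil C+4(CD)^k\delta^{-2}\rceil,$$

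and letting first $D\to\infty$ and then $\eta\downarrow0$.

### 4.2. Fitting the model with fewest zeros

When zeros are present, $\Lambda$ has singularities at unknown places. We first show that $f$ still depends stably on the posterior law of $\ell$. With $K$ and $h$ as in Theorem 2, note that $Kh\ge1+\log D$.

**Lemma 1.** *Let two models in $\mathcal M(D,m)$ have marginal likelihoods $f_1,f_2$. Let $\Phi_1,\Phi_2$ be the posterior distribution functions of $\ell$, and put $\xi=\|\Phi_1-\Phi_2\|_{L^2(\mathbb R)}$. Then*

$$|\log f_1-\log f_2|\le e^{CKh}\,\xi^{c/h}.$$

**Proof.** On the interval $\Omega\cap\mathbb R$, each $\Lambda_i$ is convex, at most $D$, and zero at the interior point $0$. It is thus $CD$-Lipschitz on a fixed real neighbourhood of $[0,1]$. In particular $|\log f_i|\le CD$, so we may assume $\xi\le1$. Chernoff's bound also gives, for a constant $a>0$,

$$\Phi_i(-x),\ 1-\Phi_i(x)\le\min(1,e^{CD-ax}),\qquad x\ge0.\tag{4.5}$$

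*Step 1: factoring out the zeros.* Fix $r_0\in(|\varphi(0)|,1)$ and put $W_i(z)=Z_i(\varphi^{-1}(r_0z))$. Let $x_0=|\varphi(0)|/r_0$, so that $W_i(-x_0)=1$ and $W_i(0)=f_i$. Fix $r_1\in(x_0,1)$.

By Jensen's formula on $\Omega$, the number $\nu_i$ of zeros of $W_i$ in the unit disc is at most $\min(m,CD)\le CK$. Write $W_i=B_ie^{H_i}$, where $B_i$ is the Blaschke product of these zeros. The maximum principle gives $\Re H_i\le D$, while $\Re H_i(-x_0)\ge0$. Harnack's inequality for $D-\Re H_i$ then yields

$$|H_i'|\le CD\qquad\text{on }|z|\le r_1.$$

*Step 2: the Blaschke products on the real segment.* Let $x\in[-x_0,0]$. Near $[0,1]$ we have $|Z_i(\beta)|\le Z_i(\Re\beta)$, so the Lipschitz bound gives

$$|W_i(z)|\le W_i(x)\,e^{CD|z-x|},\qquad|z-x|\le c.\tag{4.6}$$

Put $\rho=cK/D$, with $c$ small. Jensen's formula on the disc of radius $\rho$ about $x$ gives $\sum_\zeta\log^+(\rho/|\zeta-x|)\le CK$, the sum being over the zeros of $W_i$. The factor of $B_i(x)$ belonging to $\zeta$ has modulus at least $|\zeta-x|/2$. Hence

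$$|B_i(x)|\ge(\rho/2)^{\nu_i}e^{-CK}\ge e^{-CKh}.\tag{4.7}$$

*Step 3: closeness near the posterior.* Let $M_i(t)=Z_i(1+t)/f_i$ and $\Psi=\Phi_1-\Phi_2$. We may assume $\rho\le\min(1,a/4)$. For complex $|t|\le\rho$, integration by parts, Hölder's inequality and (4.5) give

$$|M_1(t)-M_2(t)|\le\int e^{\rho|x|}|\Psi|\,dx\le\xi^{1/2}\Big(\int e^{4\rho|x|/3}|\Psi|^{2/3}dx\Big)^{3/4}\le CD\,e^{CK}\xi^{1/2}.$$

Put $V_i=W_i/f_i$, and let $\rho'=c'\rho<x_0$ for a small constant $c'$. On $|z|\le2\rho'$ we have $|V_1-V_2|\le e^{CKh}\xi^{1/2}$, and $|V_i|\le e^{CK}$ by (4.6). Cauchy's inequality gives

$$|V_1'V_2-V_1V_2'|\le e^{CKh}\xi^{1/2},\qquad|z|\le\rho'.\tag{4.8}$$

*Step 4: continuation.* Define

$$E=B_1B_2\Big(\frac{W_1'}{W_1}-\frac{W_2'}{W_2}\Big)=B_1'B_2-B_1B_2'+B_1B_2(H_1'-H_2').$$

This function is analytic, and $|E|\le CD$ on $|z|\le r_1$. It also equals $(V_1'V_2-V_1V_2')(B_1/V_1)(B_2/V_2)$. On $|z|\le\rho'$,

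$$|B_i/V_i|=|B_i(0)\,e^{H_i(0)-H_i(z)}|\le e^{CK}.$$

So (4.8) gives $|E|\le e^{CKh}\xi^{1/2}$ there.

Apply Hadamard's three-circles theorem with radii $\rho'<x_0<r_1$. The weight of the inner circle is $\log(r_1/x_0)/\log(r_1/\rho')\ge c/h$. Therefore $|E|\le e^{CKh}\xi^{c/h}$ on $|z|\le x_0$. Finally,

$$\log f_1-\log f_2=\int_{-x_0}^0\frac{E}{B_1B_2}\,dx,$$

and (4.7) completes the proof. ∎

**Proof of (2.4).** We choose the least complex model that fits the data, an idea used by Donoho (1988). Let $\Phi$ and $\hat\Phi$ be the true and empirical posterior distribution functions of $\ell$. By (4.5),

$$\mathrm E\|\hat\Phi-\Phi\|_2^2=\frac1n\int\Phi(1-\Phi)\,dx\le\frac{CD}n.\tag{4.9}$$

Thus $\|\hat\Phi-\Phi\|_2\le\tau:=C\sqrt{D/n}$ with probability at least $3/4$.

For each $m'\in\{0,1,\ldots,\infty\}$, fix a countable list of models in $\mathcal M(D,m')$ whose distribution functions are dense, in $L^2$ distance, among those of the class. Find the least $m'$ whose list has a member within $2\tau$ of $\hat\Phi$. Report the log marginal likelihood of the first such member, or $0$ if there is none. This rule is measurable and does not involve $m$.

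Suppose the true model is in $\mathcal M(D,m)$ and $\|\hat\Phi-\Phi\|_2\le\tau$. Then the selected model exists, belongs to $\mathcal M(D,m)$, and is within $3\tau$ of $\Phi$. Lemma 1 gives (2.4). ∎

The upper bound in (2.5) is immediate from (2.4).

### 4.3. Markov chain output

Independence was used only in the variance bounds (4.4) and (4.9). For a stationary reversible chain with spectral gap at least $\gamma$, the variance of a sample mean is at most $2/\gamma$ times its value for independent draws. Hence (2.2) and (2.4) hold for such chains with $n$ replaced by $\gamma n/2$. For (2.4) the same replacement is made in $\tau$.

## 5. Lower Bounds

### 5.1. Two lemmas

Every probability law on $\mathbb R$ is the prior law of $\ell$ in some model: give $\theta$ that law and take $L=e^\theta$. So it suffices to construct mgfs $Z$.

Suppose that two models in a class have log marginal likelihoods more than $2\delta$ apart. An estimator that succeeds for both forces the two laws of the data to have total variation distance at least $1/2$. At temperature $\beta_j$, let $\mathrm{TV}_j$ be the total variation distance between the two laws of $\ell$, and let $d_j^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ be their squared Hellinger distance. Subadditivity gives Le Cam's bounds

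$$n^*\ge\frac1{2\sum_j\mathrm{TV}_j},\qquad n^*\ge\frac1{4\sum_jd_j^2}.\tag{5.1}$$

The first lemma turns polynomials into models.

**Lemma 2.** *Let $P$ be a real polynomial with $P(0)=1$, whose zeros are the pairs $x_l\pm iy_l$ with $y_l>0$. If $s\ge\sum_ly_l^{-2}$, then $P(\beta)e^{s\beta^2/2}$ is the mgf of a probability law.*

**Proof.** The density proportional to $x^2e^{-y_l^2x^2/2}$ has mgf $(1+\beta^2/y_l^2)e^{\beta^2/(2y_l^2)}$. Tilt it by $e^{-x_lx}$ and then translate by $x_l/y_l^2$. The result has mgf

$$\frac{(\beta-x_l)^2+y_l^2}{x_l^2+y_l^2}\,e^{\beta^2/(2y_l^2)}.$$

Convolve these laws with each other and with a centred normal law of variance $s-\sum_ly_l^{-2}$. ∎

The second lemma says that about $D^k$ draws are needed to detect a difference that begins at the $k$th cumulant.

**Lemma 3.** *Let $D\to\infty$ and $k\to\infty$, with $k=D^{o(1)}$. Let $P_0,P_1$ be laws depending on $D$, with mgfs $M_0,M_1$. Suppose that for fixed positive $t_0,c,C$ and all real $|t|\le t_0$:*

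*(i) $P_0$ has a log-concave density, and $cD\le(\log M_0)''(t)\le CD$;*

*(ii) $|M_l(t+iy)|\le M_l(t)(1+cy^2)^{-cD}<\infty$ for $l=0,1$ and all real $y$;*

*(iii) $|\log(M_1/M_0)(z)|\le D(C|z|)^k$ for complex $|z|\le t_0$.*

*Then the squared Hellinger distance between $P_0$ and $P_1$ is at most $D^{-(1-o(1))k}$.*

**Proof.** We may take $C\ge1$. Fix $\gamma\in(0,1/4)$, and put $\rho=D^{\gamma-1/2}$ and $\xi=D(2C\rho)^k$. Then $\xi\to0$. Since $k=D^{o(1)}$, every quantity of the form $\exp(-c'D^{2\gamma})$ is $o(\xi^2)$.

Let $|t|\le\rho$. By (iii), $M_1(t)\le2M_0(t)$ for large $D$. Using (iii) for $|y|\le\rho$ and (ii) for $|y|>\rho$, we get

$$\int_{\mathbb R}|M_1(t+iy)-M_0(t+iy)|\,dy\le C\xi M_0(t).$$

By (ii), both laws have continuous densities $\psi_0,\psi_1$. Fourier inversion gives $e^{tx}|\psi_1(x)-\psi_0(x)|\le C\xi M_0(t)$ for all $x$.

Now take $x=(\log M_0)'(t)$. This is the mean of the log-concave density $e^{t\,\cdot}\psi_0/M_0(t)$, whose variance is at most $CD$. A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at least $1/(8\sigma)$ at its mean (Lovász and Vempala (2007, Lemma 5.5)). Hence $|\psi_1/\psi_0-1|\le C\sqrt D\,\xi$ on the interval

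$$S=\{(\log M_0)'(t):|t|\le\rho\}.$$

Chernoff's bound at $t=\pm\rho$, with (i) and $M_1(\pm\rho)\le2M_0(\pm\rho)$, gives $P_0(S^c)+P_1(S^c)\le6e^{-cD\rho^2/2}$. The squared Hellinger distance is therefore at most

$$CD\xi^2+6e^{-cD^{2\gamma}/2}=D^{-(1-2\gamma-o(1))k}.$$

Let $\gamma\downarrow0$. ∎

For the rest of this section fix $R\ge2$ with $\overline\Omega\subset\{|\beta|<R\}$, and put $s=D/R^2$. Then $|e^{s\beta^2/2}|\le e^{D/2}$ on $\Omega$.

### 5.2. Proof of the lower bound in Theorem 1

Fix $\eta>0$, and let $k$ be the largest even integer not exceeding $\log(D/\delta)/(G+2\eta)$. Then $k\to\infty$ and $k=D^{o(1)}$. We construct a polynomial that is flat at every temperature, rises by about $e^{-Gk}$ between $0$ and $1$, and has no zeros close to the real axis.

*Step 1: the perturbation.* By Carathéodory's theorem, $B\circ\varphi$ is continuous on $\overline\Omega$. Apply Mergelyan's theorem to $e^{-\eta/2}B(\varphi(\beta))/\prod_j(\beta-\beta_j)$, symmetrize, and multiply by $\prod_j(\beta-\beta_j)$. This gives a fixed real polynomial $q$ that vanishes on $\mathcal T$ and satisfies

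$$\max_{\overline\Omega}|q|<1,\qquad\max_{[0,1]}|q|>e^{-G-\eta}.$$

Put $u(\beta)=\int_0^\beta q(z)^k\,dz$. Since $k$ is even,

$$u(1)\ge c\,e^{-(G+\eta)k}.\tag{5.2}$$

Choose $\sigma>0$ so that $\sup|q|<1$ on the $2\sigma$-neighbourhood of $\overline\Omega$. Within that set, points of the $\sigma$-neighbourhood $U$ can be joined to $0$ by paths of bounded length. So $|u|\le1/8$ on $U$ for large $k$. Also, for a fixed integer $A$, we have $|u(\beta)|\le(2+|\beta|)^{Ak}$ on all of $\mathbb C$.

*Step 2: a dominating term.* Call a real $x$ *far* if its distance from $\overline\Omega$ is at least $\sigma/2$. There is a fixed real polynomial $w$, nonnegative on $\mathbb R$ and zero on $\mathcal T\cup\{0\}$, such that

$$|w|\le\tfrac12\ \text{ on }\overline\Omega,\qquad w(x)\ge2+|x|\ \text{ for far }x.\tag{5.3}$$

To see this, put $\omega(\beta)=\beta\prod_j(\beta-\beta_j)$ and let $S$ be the set of far points in $[-2R,2R]$. The compact sets $S$ and $\overline\Omega$ are disjoint, and their union has connected complement. Runge's theorem and symmetrization give a real polynomial $w_0$ such that $\omega w_0$ is within $1/4$ of $0$ on $\overline\Omega$, and within $1/4$ of $2R+2$ on $S$. Then

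$$w=\omega^2\{w_0^2+(2\beta/(3R))^{2l}\}$$

satisfies (5.3) for a large fixed integer $l$.

*Step 3: keeping the zeros off the axis.* Put

$$P=1+u+w^{3Ak}.$$

For large $k$ we have $P(0)=1$, $P(1)\ge1+u(1)$, and $|P-1|\le1/4$ on $\Omega$. We claim that $\Re P(x+iy)>0$ whenever $|y|\le c/k$.

Since $w$ is a fixed nonnegative polynomial, $|w(x+iy)-w(x)|\le C|y|(1+w(x))$ for $|y|\le1$. There are two cases.

- If $w(x)\le1/2$, then $|w(x+iy)|\le3/4$. Moreover $x$ is not far, so $x+iy\in U$. Hence $\Re P\ge3/4$.
- If $w(x)>1/2$, then $|w(x+iy)/w(x)-1|\le3C|y|$. For small $c$ it follows that $\Re\,w(x+iy)^{3Ak}\ge\frac12w(x)^{3Ak}$. If $x$ is not far, this gives $\Re P\ge7/8$. If $x$ is far, it gives
$$\Re P\ge\tfrac12(2+|x|)^{3Ak}-(2+|x|)^{2Ak}>0.$$

This proves the claim. As $P$ has degree $O(k)$, its zeros satisfy $\sum_ly_l^{-2}\le Ck^3$.

*Step 4: the two models.* Let $N=\lfloor cD/k^3\rfloor$, with $c$ small, and put

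$$Z_0(\beta)=e^{s\beta^2/2},\qquad Z_1(\beta)=P(\beta)^Ne^{s\beta^2/2}.$$

By Lemma 2, $P^Ne^{s\beta^2/4}$ is an mgf. Thus $Z_1$ is the mgf of a law with a normal convolution factor of variance $s/2$. Since $3/4\le|P|\le5/4$ on $\Omega$, both models belong to $\mathcal M(D,0)$. By (5.2) and the choice of $k$, their log marginal likelihoods differ by

$$N\log P(1)\ge cDk^{-3}e^{-(G+\eta)k}\ge c\,\delta k^{-3}e^{\eta k},$$

which exceeds $2\delta$ for large $D$.

Apply Lemma 3 to $M_l(z)=Z_l(\beta_j+z)/Z_l(\beta_j)$. Condition (i) holds because the first law is normal with variance $s$. Condition (ii) follows from the normal factor. For (iii), the function $P(\beta_j+z)-P(\beta_j)$ has a zero of order at least $k$ at $0$, and is bounded by $1/2$ on a fixed disc. Schwarz's lemma bounds it by $\frac12(C|z|)^k$, and (iii) follows.

Hence $d_j^2\le D^{-(1-o(1))k}$ for every $j$. By (5.1),

$$\log n^*(D,0,\delta)\ge(1-o(1))\frac{\log D\,\log(D/\delta)}{G+2\eta}.$$

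Let $\eta\downarrow0$. ∎

### 5.3. Proof of the lower bound in Theorem 3

We match the moments of two spectra with Chebyshev polynomials $T_k$, a device used for spectrum estimation by Kong and Valiant (2017). Here $G=2\operatorname{artanh}\sqrt\epsilon$, so that $\cosh G=2\alpha-1$.

Take $r=p$, $y=0$ and $X$ diagonal. The numbers $u_i=\lambda_i/(1+\lambda_i)$ may be chosen freely in $[0,1/\alpha]$. After removing a constant common to all these models, $\ell$ has posterior mgf

$$M(t)=\prod_{i=1}^p(1+tu_i)^{-1/2},$$

and $f=1/M(-1)$.

Fix $\eta>0$. Let $k$ be the largest even integer not exceeding $\log(p/\delta)/(G+\eta)$, and let $N=\lfloor p/(2k)\rfloor$. For $l=0,1$, the equation $T_k(2\alpha u-1)=l/2$ has $k$ roots in $(0,1/\alpha)$. In model $l$, use each root $N$ times, and set the remaining $u_i$ equal to $1/\alpha$. There are at least $p/2$ of the latter. Factoring $T_k-l/2$, and using that $T_k$ is even, gives

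$$\frac{M_1(t)}{M_0(t)}=\Big\{1-\frac1{2T_k(1+2\alpha/t)}\Big\}^{-N/2}.\tag{5.4}$$

At $t=-1$ the Chebyshev polynomial equals $\cosh kG$. The log marginal likelihoods thus differ by at least $Ne^{-kG}/4\ge c\,\delta e^{\eta k}/k$, which eventually exceeds $2\delta$.

We check Lemma 3 with $D=p$ and $t_0=1/2$. The variable $-\ell$ is a sum of independent gamma variables with shapes at least $N/2\ge1$, so its density is log-concave. The bounds in (i) and (ii) follow from the product formula, because all $u_i\le1/\alpha$ and at least half are equal to $1/\alpha$. Finally, $|T_k(x)|\ge2^{k-1}(|x|-1)^k$ for complex $|x|\ge1$. This gives $|2T_k(1+2\alpha/z)|\ge(2/|z|)^k$ for $0<|z|\le1/2$, and (iii) follows from (5.4).

By (5.1), $n^*\ge p^{(1-o(1))k}$. Let $\eta\downarrow0$. ∎

### 5.4. Proof of the lower bound in Theorem 2

For $m\le1$ the bound follows from Theorem 1(b). Let $m\ge2$. We place zeros close to $\beta=0$, where they conceal a component that carries most of the prior mass.

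For a small constant $c_0$ and $D\ge1/c_0$, put

$$j=\min(\lfloor m/2\rfloor,\lfloor c_0D\rfloor),\qquad\rho=(j/D)^{1/4},\qquad k=\Big\lfloor\frac{j\log(1/\rho)}{2\log(R+2)}\Big\rfloor.$$

Since $j=D\rho^4$ and $\rho\le c_0^{1/4}$, we can choose $c_0$ so that

$$\rho<e^{-3},\qquad k\ge j\ge1,\qquad k/\rho^2\le s,\qquad(2R/\rho)^{2j}\le e^{D/2}.$$

Define

$$Q_0=\Big(1+\frac{\beta^2}{\rho^2}\Big)^j,\qquad Q_2=\Big\{\frac{(\beta-1)^2+\rho^2}{1+\rho^2}\Big\}^k,\qquad Q_1=e^{-3}Q_0+(1-e^{-3})Q_2,$$

and put $Z_l=Q_l\,e^{s\beta^2/2}$. By Lemma 2, $Z_0$ and $Z_2$ are mgfs. So is their mixture $Z_1$.

On $|\beta|=R$ we have

$$|Q_2|\le(R+2)^{2k}\le\rho^{-j}<e^{-3}\rho^{-2j}\le e^{-3}|Q_0|,\qquad|Q_0|\le(2R/\rho)^{2j}.$$

By Rouché's theorem, $Q_1$ has exactly $2j\le m$ zeros in $|\beta|<R$, as does $Q_0$. Both polynomials are bounded there by $e^{D/2}$. Hence models $0$ and $1$ lie in $\mathcal M(D,m)$.

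Next, $Q_2(1)/Q_0(1)\le\rho^{2k+2j}$. It follows that

$$Z_1(1)/Z_0(1)\le e^{-3}+e^{-6}<e^{-2},$$

so the log marginal likelihoods differ by more than $2$. The posterior law of $\ell$ in model $1$ is a mixture of those in models $0$ and $2$. The weight of the latter is at most $e^3\rho^{2k+2j}\le\rho^{2k}/2$, and this bounds the total variation distance. By (5.1),

$$\log n^*(D,m,1)\ge2k\log(1/\rho)\ge c\,j\log^2(D/j).$$

Finally $cK\le j\le K$ and $\log(D/j)\ge1$, so the right side is at least $cKh^2$. ∎

## 6. Discussion

In a large model with a fixed zero-free domain, the failure of the HME lies in the formula. The same recorded likelihoods determine $f$ within a fixed factor after quasi-polynomially many draws, and a truncated series for $\log\hat f_{\rm HM}$ extracts it with the optimal constant in the exponent. The stable index of Wolpert and Schmidler keeps a role after this repair, since in the linear models of Theorem 3 it fixes that constant. Once a number of zeros proportional to $D$ is allowed, the information can be missing, and every estimator has exponential worst-case cost.

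Theorem 1 also gives a design rule. Among sets of $J$ temperatures, the asymptotically best one maximizes $\min_{\beta\in[0,1]}\sum_jg(\beta,\beta_j)$. No fixed set of temperatures makes the cost of fixed accuracy polynomial over $\mathcal M(D,0)$.

The results have limits. The domain $\Omega$ must be supplied, and the estimator of Section 4.2 is not an efficient algorithm. The constant $G$ is small when $\Omega$ is thin, and we make no claim that (4.1) competes with annealing when many temperatures are available. The lower bounds are worst-case statements about likelihood values at independent draws. They do not restrict methods that also use the parameter values or the structure of the model. We have not established zero-free domains for high-dimensional logistic regression or for phylogenetic models. For such models, Theorem 2 would turn a growth bound and a count of zeros directly into a bound on the number of posterior draws.

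## References

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions.* Springer, Cham.

Barvinok, A. (2017). Approximating permanents and hafnians. *Discrete Anal.*, Paper No. 2.

Block, A. and Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012-1041.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099-1135.

Costin, O., Dunne, G. V. and Meynig, M. (2022). Noise effects on Padé approximants and conformal maps. arXiv:2208.02410.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* **19**, 297-331.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390-1420.

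Fisher, M. E. (1965). The nature of critical points. In *Lectures in Theoretical Physics*, Vol. VII C, 1-159. University of Colorado Press, Boulder, CO.

Friel, N., Hurn, M. and Wyse, J. (2014). Improving power posterior estimation of statistical evidence. *Statist. Comput.* **24**, 709-723.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. *Statist. Sci.* **13**, 163-185.

Guo, H., Liu, H., Yang, X., Yin, Y. and Zhang, Y. (2026). Optimal simulated annealing for partition function estimation. arXiv:2609.20337.

Hummer, G. and Szabo, A. (1996). Calculation of free-energy differences from computer simulations of initial and final states. *J. Chem. Phys.* **105**, 2004-2010.

Kolmogorov, V. (2018). A faster approximation algorithm for the Gibbs partition function. *Proc. Mach. Learn. Res.* **75**, 228-249.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218-2247.

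Liu, J., Sinclair, A. and Srivastava, P. (2019). Fisher zeros and correlation decay in the Ising model. *J. Math. Phys.* **60**, 103304.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307-358.

Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: A theoretical exploration. *Statist. Sinica* **6**, 831-860.

Newton, M. A. and Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *J. Roy. Statist. Soc. Ser. B* **56**, 3-48.

Patel, V. and Regts, G. (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.* **46**, 1893-1919.

Raftery, A. E., Newton, M. A., Satagopan, J. M. and Krivitsky, P. N. (2007). Estimating the integrated likelihood via posterior simulation using the harmonic mean identity. In *Bayesian Statistics 8*, 371-416. Oxford Univ. Press, Oxford, UK.

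Walsh, J. L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. American Mathematical Society, Providence, RI.

Wolpert, R. L. and Schmidler, S. C. (2012). $\alpha$-stable limit laws for harmonic mean estimators of marginal likelihoods. *Statist. Sinica* **22**, 1233-1251.

Yang, C. N. and Lee, T. D. (1952). Statistical theory of equations of state and phase transitions. I. Theory of condensation. *Phys. Rev.* **87**, 404-409.

Zwanzig, R. W. (1954). High-temperature equation of state by a perturbation method. I. Nonpolar gases. *J. Chem. Phys.* **22**, 1420-1426.
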